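# Finite Termination of Dynamic Bundle Methods

Claude

*Autonomous unpublished manuscript*

### Any Descent Parameter, Any Exact Separation, Linear Storage

**Abstract.** Dynamic bundle methods solve a Lagrangian dual while dualizing only constraints found by a separation oracle. Belloni and Sagastizábal proved finite termination on polyhedral problems for the descent parameter $m=1$, provided that separation eventually finds nothing at serious steps. We remove both restrictions by changing the rules for deleting cuts and constraints. For a feasible problem with affine data over the convex hull of a finite set in $\mathbb R^d$, the resulting method stops with primal and dual solutions for every $m\in(0,1]$ and every exact separation oracle, with bundles of at most $3d+4$ cuts. We assume exact arithmetic and prox-parameters that are bounded above and monotone between serious steps. A restarted version also dualizes at most $2d+1$ constraints at a time. The choice of deletion rule matters: for every $m<1$ and every bundle size of at least four, deleting the oldest inactive cut fails to terminate on some problem with five variables.

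## 1. Introduction

We study the problem

$$\max\{C(p):\ p\in \operatorname{conv}\mathcal Q,\ \ g_j(p)\le 0,\ j\in L:=\{1,\dots,n\}\}\tag{1}$$

and its Lagrangian dual

$$\min_{x\in\mathbb R^n_{\ge0}} f(x),\qquad f(x):=\max_{p\in\mathcal Q}h_p(x),\qquad h_p(x):=C(p)-\langle x,g(p)\rangle .\tag{2}$$

Throughout the paper, $\mathcal Q\subset\mathbb R^d$ is finite, $C$ and the $g_j$ are affine, and (1) is feasible. Both $|\mathcal Q|$ and $n$ may be exponential in $d$, so neither the pieces of $f$ nor the constraints can be listed.

The dynamic bundle method of Belloni and Sagastizábal [BS04, BS09] keeps a bundle of points of $\mathcal Q$ and a set $J$ of dualized constraints, and updates both as it proceeds. Its stability center moves when the decrease of $f$ is at least a fraction $m$ of the predicted one. Theorem 13 of [BS04] gives finite termination, without aggregation of cuts, under the following hypotheses:

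- $m=1$, so that the center moves only where the model is exact;
- from some iteration on, separation returns nothing at serious steps;
- there is a strictly feasible point;
- the prox-parameter lies between positive bounds and is constant at null steps.

The first hypothesis excludes the usual choice $m<1$. The second concerns the run and cannot be checked on the data.

The journal version [BS09] treats a class of separation procedures that includes the most violated inequality, used by Helmberg [Hel01]. Kiwiel [Kiw10] proves asymptotic convergence with inexact evaluations and an oracle that finds sufficiently violated constraints.

The restriction on $m$ is also present when all constraints are dualized. The finite termination results for proximal bundle methods that we know take $m=1$, eventually stop deleting cuts, assume nondegeneracy, or restrict the moves of the center; see [Kiw85, Kiw91, Fra02]. The closest is Ruszczyński's regularized decomposition [Rus86]. It stores a bounded number of cuts, but accepts a trial point at which the model is inexact only if that point is a vertex of the model. The finite limited-memory method of [ZGU18] has no moving center. Recent analyses of the classical descent test [DG23, LZ26] bound the work needed for an approximate solution.

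We keep the classical quadratic subproblem and descent test, and prove three results.

- With a new deletion rule, the method terminates for every $m\in(0,1]$ and every exact separation oracle, with at most $3d+4$ cuts. No strictly feasible point is needed. The prox-parameter need only be bounded above and monotone between serious steps (Theorem 7).
- With restarts, at most $2d+1$ constraints are dualized at a time. The numbers of stored cuts and constraints are then independent of $n$ and $|\mathcal Q|$ (Theorem 8).
- For $m<1$, Theorem 13 of [BS04] is false in dimension five for every maximum bundle size of at least four (Proposition 9).

The deletion rule protects a small *reserve* of inactive cuts. Its ingredients are Wolfe's minimum-norm update [Wol76] and positive linear dependence [Dav54]. To our knowledge, their use for terminating a sequence of serious steps is new.

Section 2 describes the oracles and the subproblem, and Section 3 the reserve. Section 4 states the algorithm. Sections 5 and 6 prove finite termination. Section 7 gives the counterexample, and Section 8 concludes.

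We write $|\cdot|$ for the Euclidean norm and for cardinality, and $e_j$ for the unit vectors. For $J\subset L$, $\mathbb R^J$ is the subspace of vectors that vanish outside $J$, and $g_J(p)$ is the projection of $g(p)$ onto it. We set

$$X_J:=\mathbb R^J\cap\mathbb R^n_{\ge0},\qquad P_J:=\{p\in\operatorname{conv}\mathcal Q:\ g_J(p)\le0\},\qquad \Lambda:=\max\{1,\max_{p\in\mathcal Q}|g(p)|\}.$$

The function $f$ is $\Lambda$-Lipschitz.

## 2. Primal and dual information

### 2.1. The oracles

A *dual evaluation* at $x\ge0$ returns $f(x)$ and a point $p\in\mathcal Q$ with $h_p(x)=f(x)$. It involves only the constraints in the support of $x$.

The *separation oracle* $SepOr(p,J)$ returns a subset of $\{j\in L\setminus J: g_j(p)>0\}$, which is nonempty whenever that set is nonempty. This is what we mean by exact separation. The returned constraints may be violated by arbitrarily little, and their choice may depend on the past.

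Weak duality reads

$$f(x)\ge C(p)\qquad\text{for all }x\in X_J,\ p\in P_J.\tag{3}$$

In particular, $f$ is bounded below on $\mathbb R^n_{\ge0}$.

### 2.2. The quadratic subproblem

A bundle is a nonempty set $\mathcal B\subset\mathcal Q$, and its model is $\check f_{\mathcal B}:=\max_{p\in\mathcal B}h_p\le f$. Given a center $\hat x\in X_J$ and $\mu>0$, let $x^+$ solve

$$\min_{x\in X_J}\ \check f_{\mathcal B}(x)+\tfrac{\mu}{2}|x-\hat x|^2 .\tag{4}$$

The *predicted value* is $r:=\check f_{\mathcal B}(x^+)$, and the *nominal decrease* is $\delta:=f(\hat x)-r$.

Cuts and sign constraints will be treated together. An *item* is a point $p\in\mathcal Q$ or an index $j\in J$. Its vector in $\mathbb R^J$ is

$$a_p:=-g_J(p),\qquad a_j:=-e_j,$$

and has norm at most $\Lambda$. The optimality conditions of (4) give a set $A\subset\mathcal B\cup J$ of *active* items and weights $\lambda_i>0$ such that

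$$\mu(\hat x-x^+)=\sum_{i\in A}\lambda_i a_i,\qquad \sum_{p\in A\cap\mathcal Q}\lambda_p=1,\tag{5}$$

with $h_p(x^+)=r$ for active points and $x^+_j=0$ for active indices. Put $\pi:=\sum_{p\in A\cap\mathcal Q}\lambda_p\,p$. Since $g$ is affine, the points enter (5) only through $\pi$. By Carathéodory's theorem we can, and always do, choose $A$ with $|A\cap\mathcal Q|\le d+1$.

**Lemma 1.** *The following hold.*

(i) $\delta\ge\mu|x^+-\hat x|^2$.

(ii) *If $\delta=0$, then $\pi\in P_J$, $C(\pi)=f(\hat x)$, and $g_j(\pi)=0$ whenever $\hat x_j>0$.*

(iii) *There are $\gamma,\kappa>0$, depending only on the data of (1), such that $\mu|x^+-\hat x|<\gamma$ implies*

$$r=\min_{X_J}\check f_{\mathcal B}\qquad\text{and}\qquad|x^+-\hat x|\le\kappa\delta .$$

*Proof.* Set $\lambda_j=0$ for inactive $j\in J$. We have $h_\pi(x^+)=r$ and, by (5), $-g_J(\pi)=\mu(\hat x-x^+)+\sum_{j\in J}\lambda_je_j$. Hence

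$$f(\hat x)\ge h_\pi(\hat x)=r+\mu|x^+-\hat x|^2+\sum_{j\in J}\lambda_j\hat x_j,$$

which gives (i). If $\delta=0$, then $x^+=\hat x$, $g_j(\pi)=-\lambda_j\le0$ and $\lambda_j\hat x_j=0$ for $j\in J$. Thus $C(\pi)=h_\pi(\hat x)=f(\hat x)$, and (ii) follows.

For (iii) we use the standard finiteness argument for proximal steps on polyhedral functions; cf. [Roc76]. Let $F$ be the sum of $\check f_{\mathcal B}$ and the indicator of $X_J$, as a function on $\mathbb R^J$. As $\mathcal B$, $J$ and $x$ vary, only finitely many sets $\partial F(x)$ occur, and all are closed. Choose $\gamma>0$ smaller than the distance from $0$ to each of these sets that does not contain $0$.

Since $\mu(\hat x-x^+)\in\partial F(x^+)$, the hypothesis gives $0\in\partial F(x^+)$. So $x^+$ minimizes $F$. By (4), it is then the projection of $\hat x$ onto

$$\operatorname{Argmin}F=\{x\in X_J:\ h_p(x)\le r,\ p\in\mathcal B\}.$$

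The point $\hat x$ violates these inequalities by at most $\delta$. By Hoffman's theorem [Hof52], the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the constraint matrix. Only finitely many matrices occur, which gives $\kappa$. □

## 3. Selecting bundle elements

The set $J$ is fixed in this section.

### 3.1. The reserve

The reserve is a pair $(S,T)$ of disjoint sets of items. To *empty* it means to set $S=T=\emptyset$. Let $W:=\operatorname{span}\{a_i:i\in S\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $W^\perp$. When $T\ne\emptyset$, let $z$ be the point of minimum norm in $\operatorname{conv}\{\Pi a_i:i\in T\}$.

An item $i$ *offered* to the reserve is *rejected* if

$$\Pi a_i=0,\qquad\text{or}\qquad T\ne\emptyset\ \text{ and }\ \langle z,\Pi a_i\rangle\ge|z|^2.\tag{6}$$

Otherwise it is *accepted*. In that case, let $z'$ be the point of minimum norm in $\operatorname{conv}\{\Pi a_l:l\in T\cup\{i\}\}$. Choose an inclusion-minimal $T'\subset T\cup\{i\}$ with $z'\in\operatorname{conv}\{\Pi a_l:l\in T'\}$. The new reserve is

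$$(S,T')\ \text{ if }z'\ne0,\qquad\qquad (S\cup T',\emptyset)\ \text{ if }z'=0 .$$

**Lemma 2.** *Along any sequence of offers made to an initially empty reserve, the following hold.*

(i) *$W$ is the convex cone generated by $\{a_i:i\in S\}$.*

(ii) *If $T\neq\emptyset$, the vectors $\Pi a_i$, $i\in T$, are linearly independent. In particular, $z\ne0$.*

(iii) *$S\cup T$ contains at most $2(d+1)$ points of $\mathcal Q$.*

(iv) *Fewer than $\nu:=3^{|\mathcal Q|+n}$ offers are accepted.*

*Proof.* We prove (i) and (ii) by induction on the acceptances. The vectors $\Pi a_l$, $l\in T'$, are nonzero. By minimality they are affinely independent, and $z'=\sum_{l\in T'}\omega_l\Pi a_l$ with all convex weights $\omega_l$ positive.

If $z'\neq0$, optimality of $z'$ gives $\langle z',\Pi a_l\rangle=|z'|^2$ for $l\in T'$. Affinely independent vectors in a hyperplane that misses the origin are linearly independent, so (ii) persists.

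If $z'=0$, then $|T'|\ge2$ and $\sum_{l\in T'}\omega_la_l\in W$. By (i), each $-a_l$ with $l\in T'$ lies in the cone generated by the vectors of $S\cup T'$. So (i) persists, and $\dim W$ increases. By affine independence, every linear dependence among the $\Pi a_l$, $l\in T'$, is a multiple of $\omega$. Hence every proper subfamily is linearly independent.

For (iii), let $w:=\dim\operatorname{span}\{a_p:p\in S\cap\mathcal Q\}$. Suppose that a set $T'$ containing $t$ points is added to $S$. If $T'$ also contains an index, the last observation shows that $w$ grows by $t$. Otherwise $t\ge 2$, and $w$ grows by at least $t-1\ge t/2$. Thus $|S\cap\mathcal Q|\le2w$. Since $g$ is affine, all the $a_p$ lie in a subspace of dimension at most $d+1$. By (ii), $|T\cap\mathcal Q|\le d+1-w$. The total is at most $w+d+1\le2(d+1)$.

For (iv), put $|z|:=+\infty$ when $T=\emptyset$. An accepted item violates (6), so $|z'|<|z|$. Each acceptance therefore increases $(\dim W,-|z|)$ lexicographically. No pair $(S,T)$ can recur, and there are at most $\nu$ pairs. □

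### 3.2. The effect of rejections

The next lemma is the reason for the construction. Inside the cone cut out by the reserve, moving against rejected vectors cannot shrink a point by more than a fixed factor.

**Lemma 3.** *There is a constant $K$, depending only on the data of (1), with the following property. Let $(S,T)$ be a reserve as in Lemma 2, and let $u,u'\in\mathbb R^J$ satisfy*

$$\langle a_i,u\rangle\le0,\qquad\langle a_i,u'\rangle\le0\qquad\text{for all }i\in S\cup T.$$

*If $u-u'$ is a nonnegative combination of vectors of items that $(S,T)$ rejects, then $|u|\le K|u'|$.*

*Proof.* By Lemma 2(i), both $u$ and $u'$ lie in $W^\perp$. Applying $\Pi$ to the combination gives $u-u'=\sum_i\beta_i\Pi a_i$, where $\beta_i\ge0$ and the sum runs over rejected items with $\Pi a_i\ne0$.

If $T=\emptyset$, there are no such items, and $u=u'$. Otherwise $\langle z,u\rangle\le0$, because $\langle\Pi a_i,u\rangle=\langle a_i,u\rangle\le0$ for $i\in T$. By (6),

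$$|z|^2\sum_i\beta_i\le\langle z,u-u'\rangle\le-\langle z,u'\rangle\le|z|\,|u'| .$$

Hence $|u|\le|u'|+\Lambda\sum_i\beta_i\le(1+\Lambda/|z|)\,|u'|$. Finally, $z$ takes only finitely many values as $J$, $S$ and $T$ vary, and none of them is zero. □

## 4. The algorithm

**Algorithm 4 (Dynamic bundle method with a reserve).**

**Initialization.** Choose $m\in(0,1]$, $\mu_1>0$, $J_1\subset L$ and $\hat x\in X_{J_1}$. Evaluate $f$ at $\hat x$, obtaining $p^0$, and set $\mathcal B_1:=\{p^0\}$. Empty the reserve. Set $\ell=1$, $k=0$ and $\hat r=+\infty$.

**Step 1. (Trial point)** Solve (4) with $\hat x,\mathcal B_\ell,J_\ell,\mu_\ell$, obtaining $x^\ell,r_\ell,\delta_\ell,A_\ell,\pi^\ell$. If $\delta_\ell>0$, go to Step 3.

**Step 2. (Stopping test)** Compute $I_\ell:=SepOr(\pi^\ell,J_\ell)$. If $I_\ell=\emptyset$, stop. Otherwise set $J_{\ell+1}:=J_\ell\cup I_\ell$ and $\mathcal B_{\ell+1}:=\mathcal B_\ell$, empty the reserve, and go to Loop.

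**Step 3. (Descent test)** Evaluate $f$ at $x^\ell$, obtaining $p^\ell$, and set $O_\ell:=\emptyset$. If $f(x^\ell)>f(\hat x)-m\delta_\ell$, the step is *null*. Otherwise it is *serious*, and we do the following:

- set $\hat x:=x^\ell$ and $k:=k+1$;
- offer the items of $A_\ell$ to the reserve, one at a time;
- if $r_\ell\ne\hat r$, let $O_\ell$ be any subset of $\{j\in J_\ell:x^\ell_j=0\}$;
- set $\hat r:=r_\ell$.

**Step 4. (Constraint management)** Choose any $I_\ell\subset L$, for instance $SepOr(\pi^\ell,J_\ell\setminus O_\ell)$, and set $J_{\ell+1}:=(J_\ell\setminus O_\ell)\cup I_\ell$. Empty the reserve if $J_{\ell+1}\ne J_\ell$, or if the step was serious and $k$ is a power of two.

**Step 5. (Bundle management)** Let $\mathcal B_{\ell+1}$ be any subset of $\mathcal B_\ell\cup\{p^\ell\}$ that contains $p^\ell$, the points of $A_\ell$ and the points of $S\cup T$.

**Loop.** Choose $\mu_{\ell+1}>0$, increase $\ell$ by one, and go to Step 1. □

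Some comments are in order.

- A point enters the reserve only when it is active, so the points of the reserve always belong to the bundle. By Lemma 2(iii), Step 5 obliges us to keep at most $1+(d+1)+2(d+1)=3d+4$ points.
- If $J_\ell=L$ throughout, this is the classical proximal bundle method. The reserve only determines which inactive cuts may be deleted.
- Constraints with zero multiplier may be dropped at any serious step whose predicted value differs from that of the previous serious step. For $m=1$ this is every serious step, since then $\hat r\ge f(\hat x)>r_\ell$ before the update.
- Unlike in [BS04], an iteration with $\delta_\ell=0$ is never serious and drops no constraint.

## 5. Convergence analysis. Null and serious steps

We make the following assumption on the prox-parameters.

**(M)** *We have $\mu_\ell\le\mu_{\max}<+\infty$ for all $\ell$. Along each run of consecutive iterations without a serious step, $\mu_\ell$ is nondecreasing or nonincreasing.*

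The first lemma is the classical argument for null steps [Kiw85, Rus86, BS04], extended to a varying prox-parameter.

**Lemma 5.** *Under (M), if Algorithm 4 does not stop, it makes infinitely many serious steps.*

*Proof.* Suppose not. Eventually $\hat x$ is fixed and $J_\ell$ can only grow, so $J_\ell$ becomes a constant set $J$. Step 2 enlarges $J_\ell$, so all later iterations are null steps. At each of them,

$$h_{p^\ell}(x^\ell)=f(x^\ell)>f(\hat x)-m\delta_\ell\ge r_\ell .$$

Let $V(\mathcal B,\mu)$ be the optimal value of (4) for this $\hat x$ and $J$. By (5), $x^\ell$ is also the unique solution of (4) for the bundle $A_\ell\cap\mathcal Q$ and the parameter $\mu_\ell$, with the same optimal value. The model of $\mathcal B_{\ell+1}$ is at least the model of $A_\ell\cap\mathcal Q$ everywhere, and it is strictly larger at $x^\ell$. Therefore

$$V(\mathcal B_{\ell+1},\mu_\ell)>V(\mathcal B_\ell,\mu_\ell).\tag{7}$$

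Each function $V(\mathcal B,\cdot)$ is semialgebraic by the Tarski–Seidenberg theorem [BCR98], and there are finitely many bundles. So $(0,\infty)$ splits into finitely many points and intervals, on each of which all the differences $V(\mathcal B,\cdot)-V(\mathcal B',\cdot)$ have constant sign.

The monotone sequence $\mu_\ell$ eventually stays in one of these pieces. For a fixed $\mu^*$ in that piece, (7) shows that $V(\mathcal B_\ell,\mu^*)$ is eventually strictly increasing. This is impossible with finitely many bundles. □

Let $y^k$ be the center after the $k$-th serious step. We write $r_{(k)}$, $\delta_{(k)}$ and $\mu_{(k)}$ for the quantities of that step, which moves the center from $y^{k-1}$ to $y^k$.

**Lemma 6.** *Under (M), suppose that Algorithm 4 makes infinitely many serious steps. Then $m<1$, the sets $J_\ell$ are eventually constant, and $y^k$ converges to a point $\bar y$. Moreover, there is $c>0$ such that for all large $k$:*

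(i) $r_{(k)}=f(\bar y)$;

(ii) *$y^k\neq\bar y$, and $|y^{k+N}-\bar y|\le c\,(1-m)^N|y^k-\bar y|$ for all $N\ge0$;*

(iii) *every item active at the $k$-th serious step is tight at $\bar y$, meaning that $h_p(\bar y)=f(\bar y)$ for a point $p$ and $\bar y_j=0$ for an index $j$.*

*Proof.* By (3), the decreasing sequence $f(y^k)$ has a finite limit $\bar f$. The descent test then gives $\delta_{(k)}\to0$. By Lemma 1(i),

$$\mu_{(k)}^2|y^k-y^{k-1}|^2\le\mu_{\max}\delta_{(k)}\to0,$$

so Lemma 1(iii) applies for large $k$. Then $r_{(k)}$ is one of the finitely many numbers $\min_{X_J}\check f_{\mathcal B}$. Since $r_{(k)}=f(y^{k-1})-\delta_{(k)}\to\bar f$, we have $r_{(k)}=\bar f$ for large $k$. From then on Step 3 drops no constraint, so $J_\ell$ is eventually constant.

Put $\Delta_k:=f(y^k)-\bar f$. For large $k$ we have $\Delta_k=\delta_{(k+1)}>0$. The descent test and Lemma 1(iii) give

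$$\Delta_{k+1}\le(1-m)\Delta_k,\qquad|y^{k+1}-y^k|\le\kappa\Delta_k .$$

Hence $m<1$, and $y^k$ converges to some $\bar y$ with $f(\bar y)=\bar f$ and $|y^k-\bar y|\le\kappa\Delta_k/m$. Also $0<\Delta_k\le\Lambda|y^k-\bar y|$. This proves (i) and (ii), with $c=\kappa\Lambda/m$.

An item that is active at infinitely many serious steps is tight at $\bar y$, by (i) and passage to the limit. Each of the finitely many other items is eventually inactive at serious steps. This proves (iii). □

## 6. Finite termination. Primal results

We can now prove the main result.

**Theorem 7.** *Let $\mathcal Q\subset\mathbb R^d$ be finite, let $C$ and $g$ be affine, and let (1) be feasible. Let $m\in(0,1]$, let the separation oracle be exact, and suppose that (M) holds. Then Algorithm 4 stops after finitely many iterations, whatever choices are made in Steps 3–5. At termination, $\pi^\ell$ solves (1) and $\hat x$ solves (2). Step 5 can always be carried out with $|\mathcal B_{\ell+1}|\le3d+4$.*

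*Proof.* The bound on the bundle was shown in Section 4. If the algorithm stops, Lemma 1(ii) and $SepOr(\pi^\ell,J_\ell)=\emptyset$ give $\pi^\ell\in P_L$ and $C(\pi^\ell)=f(\hat x)$. By (3), both points are optimal.

Suppose that it does not stop. By Lemma 5, Lemma 6 applies. With $K$ from Lemma 3, fix $N\ge1$ such that

$$Kc\,(1-m)^N<1.\tag{8}$$

Choose $t$ so large that $2^t\ge\nu(N+1)$ and that, from serious step $2^t$ on, $J_\ell$ is constant and the conclusions of Lemma 6 hold.

The reserve is emptied after serious step $2^t$, and not again until after serious step $2^{t+1}$. The serious steps $2^t+1,\dots,2^{t+1}$ contain $\nu$ disjoint blocks of $N+1$ consecutive serious steps. By Lemma 2(iv), in one of these blocks, say $k,\dots,k+N$, no offer is accepted. Throughout this block the reserve is a fixed pair $(S,T)$, which rejects every item active at these steps.

Each item of $S\cup T$ was active at a serious step later than $2^t$, so it is tight at $\bar y$. Let $k\le l\le k+N$. A point $p$ of the reserve belongs to the bundle at serious step $l$, so

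$$h_p(y^l)\le r_{(l)}=f(\bar y)=h_p(\bar y).$$

An index $j$ of the reserve satisfies $y^l_j\ge0=\bar y_j$. In both cases,

$$\langle a_i,y^l-\bar y\rangle\le0\qquad\text{for all }i\in S\cup T.$$

Now put $u:=y^k-\bar y$ and $u':=y^{k+N}-\bar y$. By (5), the difference

$$u-u'=\sum_{l=k+1}^{k+N}(y^{l-1}-y^l)$$

is a nonnegative combination of vectors of rejected items. Lemma 3 and Lemma 6(ii) yield

$$|u|\le K|u'|\le Kc\,(1-m)^N|u| .$$

Since $u\ne0$, this contradicts (8). □

Under the integrality assumption of [BS04, Assumption 11], the final point also solves the problem posed over $\mathcal Q$ itself.

The order of the storage bound cannot be improved without aggregation. If $\mathcal Q$ is the vertex set of a $d$-simplex whose barycenter is the only feasible point, the final bundle must contain all $d+1$ vertices.

### 6.1. Bounding the number of dualized constraints

Theorem 7 allows $J_\ell$ to grow when the problem is degenerate. We prevent this by combining it with the perturbation technique of Charnes [Cha52]. The perturbation is applied through the multipliers, so no new oracle is needed.

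Let $E=(j_1,\dots,j_t)$ be a list of constraints with linearly independent gradients, so that $t\le d$. For $\varepsilon>0$ put

$$C_{E,\varepsilon}:=C-\sum_{i=1}^t\varepsilon^i g_{j_i}.$$

The dual function for this objective is $x\mapsto f(x+\sum_i\varepsilon^ie_{j_i})$.

Fix an integer $J_{\max}\ge d+1$. A *round* with an affine objective $C'$ is a run of Algorithm 4 for $C'$, started from a pair $(\hat x,J)$ with $\hat x\in X_J$ and $|J|\le J_{\max}$. It obeys (M), keeps $|\mathcal B_\ell|\le3d+4$, chooses $I_\ell$ in Step 4 so that $|J_{\ell+1}|\le J_{\max}$, and is interrupted as soon as $\delta_\ell=0$. By Theorem 7, every round is finite.

Let $f'$ be the dual function for $C'$, and let $\hat x$ and $\pi$ be the final center and primal point of a round. By Carathéodory's theorem for cones, there is $x'\ge0$ whose support $J'$ lies in that of $\hat x$, with

$$|J'|\le d,\qquad\sum_jx'_j\nabla g_j=\sum_j\hat x_j\nabla g_j .$$

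The affine functions $\langle x',g(\cdot)\rangle$ and $\langle\hat x,g(\cdot)\rangle$ have the same gradient and vanish at $\pi$, by Lemma 1(ii). So they coincide. Together with (3), this gives

$$\pi\in P_{J'},\qquad f'(x')=f'(\hat x)=C'(\pi)=\max_{P_{J'}}C'.\tag{9}$$

We call $(x',J',\pi)$ the output of the round.

The *restarted method* begins with $E$ empty, $\varepsilon=1$, $\hat x=0$ and $J=\emptyset$, and repeats the following cycle.

(a) Run a round with objective $C_{E,\varepsilon}$ from $(\hat x,J)$, with output $(x',J',\pi)$. If it used the same $(E,\varepsilon)$ as in the previous cycle and made no serious step, halve $\varepsilon$.

(b) If $SepOr(\pi,J')\ne\emptyset$, take one index $j$ from it. Append $j$ to $E$ if $\nabla g_j$ is not in the span of the gradients of $E$. Set $(\hat x,J):=(x',J'\cup\{j\})$ and return to (a).

(c) Otherwise, run a round with objective $C$ from $(x',J')$, with $O_\ell=I_\ell=\emptyset$ throughout. Let $x^\sharp$ be its final center. If $f(x^\sharp)=C(\pi)$, stop. If not, halve $\varepsilon$, set $(\hat x,J):=(x',J')$ and return to (a).

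**Theorem 8.** *Under the assumptions of Theorem 7, the restarted method stops after finitely many iterations, with $\pi$ solving (1) and $x^\sharp$ solving (2). Its bundles have at most $3d+4$ points, and it dualizes at most $J_{\max}+d$ constraints at a time. For $J_{\max}=d+1$, this number is $2d+1$.*

*Proof.* The storage bounds hold by construction. If the method stops, then $\pi\in P_L$, and (3) gives optimality.

For two vertices of a polytope $P_J$, the difference of the values of $C_{E,\varepsilon}$ is a polynomial in $\varepsilon$. For small $\varepsilon$, its sign is that of its lowest nonzero coefficient. There are finitely many pairs $(E,J)$. Hence there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and all $E$ and $J$, the maximizers of $C_{E,\varepsilon}$ on $P_J$ are the lexicographic maximizers of $(C,-g_{j_1},\dots,-g_{j_t})$. In particular, they maximize $C$. They also share the value of every $g_j$ whose gradient is in the span of the gradients of $E$.

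We claim that a cycle begun with $\varepsilon<\varepsilon_0$ does not halve $\varepsilon$.

Suppose first that its round (a) uses the same $(E,\varepsilon)$ as in the previous cycle, whose output was $(x',J',\pi)$. That cycle ended in (b), with $g_j(\pi)>0$ and $\nabla g_j$ in the span. So every maximizer of $C':=C_{E,\varepsilon}$ on $P_{J'}$ violates constraint $j$, and (9) gives

$$\max_{P_{J'\cup\{j\}}}C'<f'(x').$$

A round without a serious step would end with center $x'$ and an index set containing $J'\cup\{j\}$. By Lemma 1(ii), it would produce a point of $P_{J'\cup\{j\}}$ with value $f'(x')$, which is impossible. Thus (a) does not halve $\varepsilon$.

If the cycle reaches (c), its point $\pi$ maximizes $C$ on its polytope $P_{J'}$. By Lemma 1(ii) and (3), $f(x^\sharp)=\max_{P_{J'}}C=C(\pi)$, and the method stops. This proves the claim.

So $\varepsilon$ changes finitely often, and $E$ changes at most $d$ times. If the method never stopped, $(E,\varepsilon)$ would eventually be constant. By (a), every later round would contain a serious step, so the values (9) would decrease strictly. But they belong to the finite set $\{\max_{P_J}C_{E,\varepsilon}:J\subset L\}$. □

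## 7. Comparison with deletion by age

The method of [BS04] may delete any inactive cut when the bundle is full. A natural choice is the oldest one. We show that no bundle size makes this choice finite when $m<1$.

**Proposition 9.** *Let $m\in(0,1)$ and let $M\ge4$ be an integer. There are a problem (1) with $d=n=5$ and a starting point for which the following holds. The method of [BS04], run with $\mu_\ell=1$, zero tolerance, maximum bundle size $M$ and deletion of the oldest inactive cut, makes infinitely many serious steps. All the hypotheses of [BS04, Theorem 13] other than $m=1$ are satisfied.*

*Proof.* We construct a periodic sequence of directions $v_i$ and cuts $s_i$ in $\mathbb R^4$, and then embed it in a problem of the form (1).

*Directions and cuts.* Let $u_1,\dots,u_4$ be the unit vectors of $\mathbb R^4$. Let $U$ be the isometry exchanging $u_1$ with $u_3$ and $u_2$ with $u_4$. Put $\tau:=\min\{1/4,1-m\}$. For small $\eta,\varepsilon>0$, to be fixed below, define

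$$v_0:=u_1+u_2+\varepsilon u_3,\qquad v_i:=u_1+\tau^iu_2\quad(1\le i\le M),\qquad v_{i+M+1}:=Uv_i\quad(i\ge0).$$

Let $\rho_i:=\langle v_i,v_{i+1}\rangle/|v_{i+1}|^2>0$ and $b_i:=v_i-\rho_iv_{i+1}$. Then $b_i\perp v_{i+1}$ and $\rho_M=\varepsilon/(2+\varepsilon^2)$. Define

$$s_0:=u_2-\tau u_1+\varepsilon\,\tfrac{1+\tau^2}{1-\tau}\,u_3,\qquad s_i:=2^{-i}(u_2-\tau^{i+1}u_1)\quad(1\le i<M),\qquad s_M:=\eta\, b_M,$$

and $s_{i+M+1}:=Us_i$. Each $s_i$ is a positive multiple of $b_i$. Both sequences have period $2M+2$.

Put $F_i:=\langle s_i,v_i\rangle$. We claim that $\eta$ and $\varepsilon$ can be chosen so that

$$F_i>0,\qquad \langle s_l,v_i\rangle<F_i\ \ (l\not\equiv i \bmod 2M+2),\qquad \rho_iF_{i+1}<(1-m)F_i.\tag{10}$$

By symmetry it suffices to take $0\le i\le M$. Consider first $\varepsilon=0$. Then $\rho_M=0$, $s_M=\eta v_M$, and $\langle Us_l,v_i\rangle=0$ for $0\le l\le M$. Moreover,

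$$\langle s_l,v_i\rangle=2^{-l}(\tau^i-\tau^{l+1})\qquad(0\le l<M).$$

For $i<M$ this gives $F_i=2^{-i}\tau^i(1-\tau)$. The displayed product is nonpositive for $l<i$, and is less than $2^{-i-1}\tau^i<F_i$ for $l>i$. Also $\rho_i<2$, and $F_{i+1}=\tau F_i/2$ for $i\le M-2$. Finally, $0<\langle s_M,v_i\rangle\le2\eta$.

So (10) holds at $\varepsilon=0$ if $\eta<(1-m)F_{M-1}/4$. Fix such an $\eta$. By continuity, (10) holds for some $\varepsilon>0$, which we also fix.

*Recent cuts are satisfied.* Let $0\le i\le M$. In the periodic sequence, the $M$ cuts preceding $s_i$ are among $s_0,\dots,s_{i-1}$ and $Us_1,\dots,Us_M$. Direct computation gives:

- for $0\le l<i$, $\langle s_l,v_i\rangle\le0$, with equality only if $l=i-1$;
- for $1\le l<M$, $\langle Us_l,v_i\rangle$ is negative if $i=0$ and zero if $i\ge1$;
- $\langle Us_M,v_i\rangle$ is zero if $i=0$ and negative if $i\ge1$.

Thus all $M$ preceding cuts are nonpositive at $v_i$. Apart from the immediate predecessor of $s_i$, those that vanish at $v_i$ occur only for $i\ge1$. They have a positive $u_4$-component, whereas $s_{i-1}$ has none. The symmetric statements hold in the other half of the period.

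*The problem.* Let $\mathbf 1\in\mathbb R^5$ be the vector of ones, and take

$$\mathcal Q:=\{(1,0),(-1,0)\}\cup\{(0,s_i):i\ge0\}\cup\{0,\theta\mathbf 1\}\subset\mathbb R\times\mathbb R^4,\qquad C(p):=-\langle\mathbf 1,p\rangle,\qquad g(p):=-p,$$

with $\theta>0$ small. The point $\theta\mathbf 1$ is strictly feasible. The unique solution of (1) is $0\in\mathcal Q$, so the integrality assumption holds.

In the coordinates $(\xi,w):=x-\mathbf 1$ we have $h_p(x)=\langle p,(\xi,w)\rangle$. Put $w^i:=c_iv_i$, where $c_{i+1}:=\rho_ic_i$ and $c_0>0$ is small. By (10), $c_iF_i$ decreases, so all the $c_i$ are bounded by a fixed multiple of $c_0$. For small $\theta$, the unique maximizing point of $\mathcal Q$ at $(0,w^i)$ is $(0,s_i)$, and $f$ equals $c_iF_i$ there.

For small $c_0$, all the iterates below have $x>0$. Hence $J_\ell=L$ throughout, and separation always returns nothing.

*The run.* Start at $(1/2,w^0)$, where $f=1/2$ and the oracle returns $(1,0)$. The first trial point is $(-1/2,w^0)$. It gives a null step and the point $(-1,0)$. The second trial point is $(0,w^0)$, with $\delta=1/2$. It gives a serious step if $c_0F_0\le(1-m)/2$, and the point $(0,s_0)$.

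Suppose now that the center is $(0,w^i)$, and that the bundle consists of $(\pm1,0)$, $(0,s_i)$ and some of the $(0,s_l)$ with $i-M<l<i$. The model vanishes at $(0,w^{i+1})$. Moreover,

$$w^i-w^{i+1}=c_ib_i=\alpha_is_i,$$

with $0<\alpha_i<1$ for all $i$ if $c_0$ is small. So (5) holds at $(0,w^{i+1})$, with weight $\alpha_i$ on $(0,s_i)$ and weight $(1-\alpha_i)/2$ on each of $(\pm1,0)$. By the observation on the $u_4$- and $u_2$-components above, no other weights are possible.

Hence the trial point is $(0,w^{i+1})$, and $\delta=c_iF_i>0$. By (10), the value of $f$ there is $c_i\rho_iF_{i+1}<(1-m)\delta$, so the step is serious. The oracle returns $(0,s_{i+1})$.

Exactly three cuts are active. If the bundle is full, the oldest $(0,s_l)$ is inactive and is deleted, so no aggregation occurs. The induction hypothesis is restored for $i+1$, and the run is infinite. □

For $M=4$, the rule in Proposition 9 keeps exactly the active cuts and the new one, which is the usual subgradient selection. On all these problems, Algorithm 4 terminates with bundles of at most $19$ cuts.

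## 8. Concluding remarks

For feasible polyhedral problems, finite termination of a dynamic bundle method needs neither $m=1$ nor any property of separation beyond exactness. Under (M), it suffices to protect at most $2(d+1)$ cuts besides the active ones, and to drop constraints only at serious steps where the predicted value changes. Proposition 9 shows that for $m<1$ a large bundle cannot replace a suitable choice of the cuts.

The results have the following limits. As in [BS04, Theorem 13], we use exact arithmetic and no aggregate cuts. We give no polynomial bound on the number of iterations. We also do not know the smallest bundle size that guarantees termination of the classical iteration for every $m$. Without aggregation, it lies between $d+1$ and $3d+4$.

## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[BS04] A. Belloni and C. Sagastizábal. Dynamic bundle methods. Application to combinatorial optimization. Manuscript, 2004. Statement numbers refer to this version.

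[BS09] A. Belloni and C. Sagastizábal. Dynamic bundle methods. *Math. Program.*, 120:289–311, 2009.

[Cha52] A. Charnes. Optimality and degeneracy in linear programming. *Econometrica*, 20:160–170, 1952.

[Dav54] C. Davis. Theory of positive linear dependence. *Amer. J. Math.*, 76:733–746, 1954.

[DG23] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.*, 33:424–454, 2023.

[Fra02] A. Frangioni. Generalized bundle methods. *SIAM J. Optim.*, 13:117–156, 2002.

[Hel01] C. Helmberg. A cutting plane algorithm for large scale semidefinite relaxations. ZIB-Report 01-26, Berlin, 2001.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[Kiw85] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization.* Springer, 1985.

[Kiw91] K. C. Kiwiel. Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization. *Math. Program.*, 52:285–302, 1991.

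[Kiw10] K. C. Kiwiel. Inexact dynamic bundle methods. Technical report, Systems Research Institute, Warsaw, 2010.

[LZ26] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[Roc76] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.

[Rus86] A. Ruszczyński. A regularized decomposition method for minimizing a sum of polyhedral functions. *Math. Program.*, 35:309–333, 1986.

[Wol76] P. Wolfe. Finding the nearest point in a polytope. *Math. Program.*, 11:128–149, 1976.

[ZGU18] S. Zhou, S. Gupta, and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531, 2018.
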